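\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Att}{\mathrm{Att}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{Communities in Preference Networks:\\ Enumeration, Sampling and Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borgs et al.\ (2016) proposed six axioms for communities in preference networks, and asked for a consistent community function whose stable communities can be enumerated and sampled efficiently. Zeng et al.\ (2016) set stability aside and gave a function that selects $O(n^2)$ strongly group-stable sets. We show that no such selection is needed: one consistent function contains \emph{all} self-approving strongly group-stable sets and is enumerable with polynomial delay. This also repairs their function, which turns out to violate the embedding axiom. Uniform sampling from our function is NP-hard, but it is possible for a consistent subfunction that contains theirs and can have exponentially many communities. Finally, we restore the stability requirement. For every fixed $\delta>0$, \emph{every} function satisfying group stability has only polynomially many communities that survive $\delta$-perturbations, and a list containing them can be computed in polynomial time.
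\end{abstract}

\section{Introduction}
Community detection has many algorithms but no agreed definition of its goal. One response, going back to Kleinberg's work on clustering \cite{kleinberg}, is to state axioms that a definition should obey and then ask which definitions remain.

Borgs, Chayes, Marple and Teng \cite{borgs,borgsfull} did this for overlapping communities in preference networks, where each of $n$ individuals ranks everybody. The functions obeying their six axioms form a lattice. Its bottom allows only nested or disjoint communities, and membership in its top is coNP-complete. They asked for a natural function that obeys the axioms, is efficiently checkable, allows overlaps, and has stable communities that can be enumerated and sampled in polynomial time.

Two partial answers were available. Balcan et al.\ \cite{balcan} list robust self-determined communities in polynomial time, but that rule violates the axioms. Borgs et al.\ obtained a quasi-polynomial bound for stable harmonious communities, which satisfy only a weak form of group stability. For a related notion of community in graphs, quasi-polynomial time is necessary under the Exponential Time Hypothesis \cite{rubinstein}.

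The closest work, and to our knowledge the strongest result on the question, is by Zeng, Wang, Pu, Liu, Sun and Zhang \cite{zeng}. They introduced strong group stability and showed that it can be checked for a set $S$ in time $O(|S|^4)$. Let $\C_{scomp}$ collect the self-approving sets with this property. Their main theorem states that a subfunction $\C_{grow}\cap\C_{scomp}$ is consistent, constructive, enumerable and samplable. Its efficiency comes from its small size: it has $O(n^2)$ communities, and $\Omega(n\log n)$ in their best example, whereas $\C_{scomp}$ can have exponentially many. The stability part of the question is not treated there.

We improve this theorem in four ways.
\begin{enumerate}
\item We show that $\C_{scomp}$ and $\C_{grow}\cap\C_{scomp}$ both violate the embedding axiom, so the theorem needs a correction. We identify the smallest consistent function $\C_\infty$ containing $\C_{scomp}$.
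\item We prove that the whole of $\C_\infty$ is constructive, enumerable and samplable (Theorem~\ref{thm:main}). Membership takes time $O(|S|^2\log|S|)$, and enumeration has polynomial delay. This one function contains every function allowed by the axioms of \cite{zeng}. The same bounds hold for a function $\C_1$ that obeys those axioms exactly as stated.
\item If samples must be uniform, we still obtain a consistent, constructive and enumerable function that contains $\C_{grow}\cap\C_{scomp}$ and can have $2^{\lfloor n/2\rfloor}$ communities (Theorem~\ref{thm:uniform}). For $\C_\infty$ itself, uniform sampling is NP-hard (Theorem~\ref{thm:hard}).
\item We compute, in time $n^{\poly(1/\delta)}$, a list containing the $\delta$-stable communities of every consistent function, including the coNP-complete top of the lattice (Theorem~\ref{thm:stable}). The exponent must be $\Omega(1/\delta)$.
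\end{enumerate}

Section~\ref{sec:pre} fixes the definitions, and Section~\ref{sec:repair} introduces the new functions. Sections~\ref{sec:enum}, \ref{sec:sample} and~\ref{sec:stable} treat enumeration, uniform sampling and stability. Section~\ref{sec:con} lists the remaining questions.

\section{Preliminaries}\label{sec:pre}
\subsection{Preference networks}
A \emph{preference network} $N=(V,\Pi)$ consists of a set $V$ of $n$ individuals and a total order $\pi_s$ on $V$ for each $s\in V$. We view $\pi_s$ as a list with the best individual first, and write $\pi_s(v)$ for the rank of $v$. A \emph{prefix} of $\pi_s$ is the set of its first $i$ entries, where $0\le i\le n$. A \emph{suffix} is the complement of a prefix.

A \emph{community function} $\C$ assigns to each network $N$ a family $\C(N)$ of non-empty subsets of $V$. When a set $S$ is under discussion, its elements are \emph{members} and all other individuals are \emph{outsiders}. A \emph{clique} is a non-empty set that is a prefix of the list of each of its members.

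\begin{example}[\cite{zeng}]\label{ex:village}
Let $V=\{1,\dots,6\}$, $\pi_1=\pi_2=\pi_3=[123456]$ and $\pi_4=\pi_5=\pi_6=[456123]$. Both $\{1,2,3\}$ and $\{4,5,6\}$ are cliques.
\end{example}

\subsection{Existing axioms}
Let $G,T$ be disjoint and non-empty. Individual $s$ \emph{weakly prefers} $G$ to $T$ if, for every $i\le\min(|G|,|T|)$, the $i$th best element of $G$ precedes the $i$th best element of $T$ in $\pi_s$. When $|G|=|T|$, this is called \emph{group preference}. It then means that every prefix of $\pi_s$ contains at least as many elements of $G$ as of $T$.

The axioms of \cite{borgs} are as follows.
\begin{itemize}
\item \textbf{Anonymity (A).} Relabeling the individuals relabels the communities accordingly.
\item \textbf{Monotonicity (Mon).} Let $S\in\C(V,\Pi)$. Suppose that for all $s,u\in S$, everyone preceding $u$ in $\pi'_s$ also precedes $u$ in $\pi_s$. Then $S\in\C(V,\Pi')$.
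\item \textbf{Embedding (Emb).} If $V'$ is a clique of $N$ and $N'$ is the restriction of $N$ to $V'$, then $\C(N')=\C(N)\cap2^{V'}$.
\item \textbf{World Community (WC).} $V\in\C(N)$.
\item \textbf{Self-Approval (SA).} For no community $S$ do all members group-prefer a common set of $|S|$ outsiders to $S$.
\item \textbf{Group Stability (GS).} Every community $S$ is \emph{group-stable}: there are no non-empty $T\subsetneq S$ and $G\subseteq V-S$ of equal size such that everyone in $S-T$ group-prefers $G$ to $T$.
\end{itemize}
Two further axioms come from \cite{zeng}.
\begin{itemize}
\item \textbf{SA$'$.} If $\{s\}$ is a community, then $\pi_s(s)=1$.
\item \textbf{SGS.} Every community $S$ is \emph{strongly group-stable}: there is no non-empty $T\subsetneq S$ such that everyone in $S-T$ weakly prefers $V-S$ to $T$. The set $V$ counts as strongly group-stable.
\end{itemize}
It is shown in \cite{zeng} that SGS implies GS, and that SA and SA$'$ are equivalent in the presence of GS. A function is \emph{$\mathcal A$-consistent}, or simply \emph{consistent}, if it satisfies the first six axioms. It is \emph{$\mathcal{SA}$-consistent} if it also satisfies SGS. The largest function satisfying SGS and SA$'$ is $\C_{scomp}$.

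\subsection{Properties}
A function is \emph{constructive} if membership can be decided in polynomial time, and \emph{enumerable} if $\C(N)$ can be listed in time $n^{O(1)}|\C(N)|$. Following \cite{zeng}, it is \emph{samplable} if a polynomial-time algorithm outputs a random community, with every community a possible outcome. Since this is a weak demand, we also consider \emph{uniformly samplable} functions, for which an exactly uniform community can be drawn in expected polynomial time.

The function $\C_{grow}$ consists of the sets obtained from a clique by adding zero or more individuals, one at a time. Each enlarged set $S$ must satisfy the following condition: for all $u\in S$ and $v\notin S$, more than half of $S-\{u\}$ prefer $u$ to $v$.

\begin{lemma}[\cite{zeng}]\label{lem:grow}
$\C_{grow}$ satisfies A, Mon, Emb and WC. The family $\C_{grow}(N)$ has $O(n^2)$ sets and can be listed in polynomial time.
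\end{lemma}

This lemma does not involve SGS and is unaffected by the problem described next.

\section{Repairing axiom SGS}\label{sec:repair}
\subsection{A failure of embedding}
The intersection lemma of \cite{zeng}, and through it the main theorem there, assumes that $\C_{scomp}$ satisfies Emb.

\begin{lemma}\label{lem:counter}
Neither $\C_{scomp}$ nor $\C_{grow}\cap\C_{scomp}$ satisfies Emb.
\end{lemma}
\begin{proof}
Let $N'$ be the network of Example~\ref{ex:village}, and let $S=\{1,2,3,4\}$. Individual $4$ weakly prefers $\{5,6\}$ to $\{1,2,3\}$, so $S\notin\C_{scomp}(N')$.

Form $N$ by adding an individual $7$ whom everyone ranks last. Individuals $1,2,3$ rank all of $S$ above all outsiders. Hence $S\in\C_{grow}(N)$, and the only set that could violate strong group stability is $T=\{1,2,3\}$. But $4$ does not weakly prefer $\{5,6,7\}$ to $T$, because she prefers $3$ to $7$. Thus $S\in(\C_{grow}\cap\C_{scomp})(N)$.
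\end{proof}

\subsection{Alternative to SGS}
The cause of the failure is that the number of comparisons in SGS depends on the size of the network. We make this number a parameter $h\in\{1,2,\dots,\infty\}$, called the \emph{depth}.

\begin{definition}\label{def:defend}
Let $T\subseteq S$. An individual $s$ \emph{defends $T$ in $S$} if some prefix $P$ of $\pi_s$ satisfies
\[
|P-S|<\min(|P\cap T|,\,h).
\]
A \emph{cut} of $S$ is a non-empty $T\subsetneq S$ that nobody in $S-T$ defends. The family $\C_h(N)$ consists of the non-empty sets without a cut, except for the singletons $\{s\}$ with $\pi_s(s)\ne1$.
\end{definition}

The two extreme depths have simple meanings. Say that a member \emph{endorses} $u\in S$ if she ranks $u$ above every outsider. At depth $1$, a set has no cut exactly when its endorsement digraph is strongly connected. At depth $\infty$, each subgroup $T$ needs another member who, in some initial part of her list, names more people from $T$ than outsiders.

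We will repeatedly use an immediate consequence of the definition.

\begin{lemma}\label{lem:mono}
If $s$ defends $T$ in $S$, then $s$ defends $T'$ in $S'$ whenever $S\subseteq S'$ and $T\subseteq T'\subseteq S'$.
\end{lemma}

\begin{lemma}\label{lem:sgs}
A set $S\ne V$ is strongly group-stable if and only if it has no cut at depth $|V-S|$. Hence $\C_1\subseteq\C_{scomp}\subseteq\C_\infty$.
\end{lemma}
\begin{proof}
Individual $s$ fails to weakly prefer $V-S$ to $T$ exactly when, for some $i\le\min(|T|,|V-S|)$, her $i$th element of $T$ precedes her $i$th outsider. Given such an $i$, the prefix ending at that element of $T$ witnesses a defense. Conversely, given a witnessing prefix $P$, take $i=|P-S|+1$. The inclusions follow because increasing the depth preserves defenses, and $V$ has no cut.
\end{proof}

\begin{theorem}\label{thm:axioms}
Every $\C_h$ is $\mathcal A$-consistent, and $\C_1$ is $\mathcal{SA}$-consistent. Every function that contains $\C_{scomp}$ and satisfies Emb contains $\C_\infty$.
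\end{theorem}
\begin{proof}
A and SA$'$ hold by definition, and the prefix $V$ gives WC. A defender of $T$ has a prefix with more elements of $T$ than outsiders, so she group-prefers no set of outsiders to $T$. This gives GS.

For Mon, let the prefix $P$ of $\pi_s$ witness that a member $s$ defends $T$. Let $P'$ be the shortest prefix of $\pi'_s$ containing $P\cap T$. It ends at an element of $P\cap T$, so the hypothesis of Mon gives $P'\subseteq P$. Thus $P'$ is a witness in the new profile. The condition on singletons is also preserved.

For Emb, let $S\subseteq V'$. A witnessing prefix may be shortened to end at an element of $T$. It then lies in the clique $V'$, where the two networks agree.

By Lemma~\ref{lem:sgs}, $\C_1$ satisfies SGS.

Finally, let $\C\supseteq\C_{scomp}$ satisfy Emb, and let $S\in\C_\infty(N)$. Form $N^+$ by adding $n$ individuals at the bottom of every list. Then $S\in\C_\infty(N^+)$. For a set of at most $n$ members, all depths $h\ge n$ are equivalent, so Lemma~\ref{lem:sgs} gives $S\in\C_{scomp}(N^+)\subseteq\C(N^+)$. By Emb, $S\in\C(N)$.
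\end{proof}

\section{Complexity and enumeration}\label{sec:enum}
\subsection{Finding a cut}
We find cuts by contracting cycles, as in algorithms for terminal strong components of directed hypergraphs \cite{allamigeon}. The data structure is a standard mergeable segment tree.

\begin{lemma}\label{lem:cut}
Given $h$ and a set $S$ of size $m\ge2$, one can find a cut of $S$, or report that there is none, in time $O(m^2\log m)$.
\end{lemma}
\begin{proof}
Maintain a partition of $S$ into classes, starting from singletons. While there are at least two classes, store for each class $A$ a defender in $S-A$. If some class has none, return it as a cut. Otherwise, draw an arc from each class to the class of its defender. These arcs contain a cycle of length at least two, and we merge its classes.

\textbf{Correctness.} Every cut $T$ is a union of classes throughout. Indeed, if $A\subseteq T$, then the defender of $A$ defends $T$ by Lemma~\ref{lem:mono}, and so lies in $T$. Hence $T$ contains all classes on the cycle or none of them. If only one class remains, there is therefore no cut.

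\textbf{Complexity.} Fewer than $2m$ classes are created, and each cycle is found in time $O(m)$. It remains to find defenders. For a member $s$, a class $A$ and $0\le j<\min(h,m)$, let $c_j$ count the elements of $A$ preceded by exactly $j$ outsiders in $\pi_s$. Only the first $2m$ entries of $\pi_s$ matter. The member $s$ defends $A$ if and only if $\sum_{i\le j}(c_i-1)\ge0$ for some such $j$.

Fix a balanced binary tree over the indices $j$. For each pair $(s,A)$, keep the nodes whose interval contains a nonzero $c_j$. A node stores the sum and the largest non-empty initial sum of the numbers $c_j-1$ in its interval. These values are computed from the children in constant time, and the root decides whether $s$ defends $A$.

To merge two trees, recurse only on nodes present in both. Each such step removes a node, and initially there are $O(m^2\log m)$ nodes. Inspecting the roots costs $O(m)$ per class.
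\end{proof}

By Lemma~\ref{lem:sgs}, this also lowers the $O(|S|^4)$ bound of \cite{zeng} for checking SGS.

\subsection{Listing all communities}
The key to enumeration is that a cut does more than reject one set. It also constrains every community inside that set.

\begin{lemma}\label{lem:extend}
Given $I\subseteq U\subseteq V$, one can decide in time $O(n^3\log n)$ whether some $S\in\C_h(N)$ satisfies $I\subseteq S\subseteq U$.
\end{lemma}
\begin{proof}
Let $T$ be a cut of $U$, and let $S\subseteq U$ be a community. Suppose that $S$ meets both $T$ and $U-T$. Then some $s\in S-T$ defends $S\cap T$ in $S$. By Lemma~\ref{lem:mono}, $s$ defends $T$ in $U$, a contradiction. Thus $S\subseteq T$ or $S\subseteq U-T$.

Split $U$ along a cut, and repeat on both parts until no part has a cut. This takes $O(n)$ calls to Lemma~\ref{lem:cut}. Discard the parts $\{s\}$ with $\pi_s(s)\ne1$. Every remaining part is a community, and every community inside $U$ lies in one of them. The answer is therefore yes exactly when a remaining part contains $I$.
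\end{proof}

Call $(I,U)$ \emph{extendable} when the answer is yes. Algorithm~\ref{alg:list} uses this test for backtracking in the manner of Read and Tarjan \cite{read}.

\begin{algorithm}
\caption{List the communities between $I$ and $U$}\label{alg:list}
\textbf{Input} An extendable pair $(I,U)$
\begin{algorithmic}[1]
\Procedure{List}{$I,U$}
\If{$I=U$} output $I$
\Else
\State Choose $v\in U-I$
\If{$(I\cup\{v\},U)$ is extendable}
\State \Call{List}{$I\cup\{v\},U$}
\EndIf
\If{$(I,U-\{v\})$ is extendable}
\State \Call{List}{$I,U-\{v\}$}
\EndIf
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $h\in\{1,2,\dots,\infty\}$, the function $\C_h$ is $\mathcal A$-consistent, constructive, samplable, and enumerable with delay $O(n^4\log n)$. It allows overlapping communities that are not nested, and for each $n$ it has at least $2^{\lfloor n/2\rfloor}$ communities on some network. Moreover, $\C_1$ is $\mathcal{SA}$-consistent, and $\C_\infty$ contains $\C_{scomp}$ and hence every $\mathcal{SA}$-consistent function.
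\end{theorem}
\begin{proof}
Consistency and containment follow from Theorem~\ref{thm:axioms} and Lemma~\ref{lem:sgs}. Lemma~\ref{lem:cut} decides membership.

Run \textsc{List}$(\emptyset,V)$. The recursion tree has depth $n$, and its leaves are exactly the communities, each appearing once. At most $O(n)$ tests separate consecutive outputs, which gives the delay. To sample, descend from the root by choosing a random extendable child at each step.

For the lower bound we use the heroes-and-sidekicks construction of \cite{borgs,zeng}. Everyone ranks a set $H$ of $\lceil n/2\rceil$ heroes first. Each other individual has her own hero, who ranks her immediately after $H$. For every $U\subseteq V-H$, the endorsement digraph of $H\cup U$ is strongly connected, so $H\cup U\in\C_1(N)\subseteq\C_h(N)$. Incomparable choices of $U$ give overlapping communities that are not nested.
\end{proof}

\section{Uniform sampling}\label{sec:sample}
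The function of \cite{zeng} is uniformly samplable because it can be listed in full. We now keep this property while allowing exponentially many communities, and then show that it cannot be kept for all of $\C_h$.

\subsection{Cores with attached members}
An individual $v\notin K$ is \emph{attached} to $K$ if
\begin{itemize}
\item some member of $K$ ranks $v$ first among $V-K$, and
\item the first entry of $\pi_v$ other than $v$ lies in $K$.
\end{itemize}
Let $\Att(K)$ be the set of such individuals. Call the sets in $(\C_{grow}\cap\C_h)(N)$ \emph{cores}, and define
\[
\C_h^+(N)=\{K\cup U: K\text{ is a core},\ U\subseteq\Att(K)\}.
\]

\begin{theorem}\label{thm:uniform}
Every $\C_h^+$ is $\mathcal A$-consistent, constructive, enumerable with polynomial delay, and uniformly samplable. For each $n$ it has at least $2^{\lfloor n/2\rfloor}$ communities on some network. Moreover, $\C_1^+$ is $\mathcal{SA}$-consistent and $\C_\infty^+\supseteq\C_{grow}\cap\C_{scomp}$.
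\end{theorem}
\begin{proof}
We first show $\C_h^+\subseteq\C_h$. Let $S=K\cup U$ and $\emptyset\ne T\subsetneq S$. If $T\cap K$ is a non-empty proper subset of $K$, its defender in $K$ defends $T$ in $S$. If $K\subseteq T$, then anyone in $U-T$ endorses an element of $K$. If $K\cap T=\emptyset$, then any element of $T$ is endorsed by a member of $K$. So $S$ has no cut. Also, a singleton $S$ must be a core. The inclusion follows, and it gives GS, SA$'$, and for $h=1$ also SGS.

The function $\C_{grow}\cap\C_h$ satisfies A, Mon, Emb and WC by Lemma~\ref{lem:grow} and Theorem~\ref{thm:axioms}. Attachment is invariant under relabeling, and under restriction to a clique containing $K\cup U$. Thus $\C_h^+$ satisfies A, Emb and WC. The hypothesis of Mon for $K\cup U$ implies the hypothesis for $K$, and it preserves both attachment conditions for each $v\in U$. This gives Mon.

All $O(n^2)$ cores can be listed in polynomial time. A community between given sets $I\subseteq W$ exists if and only if some core satisfies $K\subseteq W$ and $I\subseteq K\cup\Att(K)$. This decides membership and supplies the test for Algorithm~\ref{alg:list}.

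To sample, we use the union method of Karp, Luby and Madras \cite{klm}. Order the cores. Pick a core $K$ with probability proportional to $2^{|\Att(K)|}$, and then a uniform $U\subseteq\Att(K)$. Accept if $K$ is the first core that generates $K\cup U$, and otherwise repeat. All pairs $(K,U)$ are equally likely, and each community has exactly one accepted pair. The output is therefore uniform. Each community has $O(n^2)$ pairs, so $O(n^2)$ trials suffice in expectation.

In the network from Theorem~\ref{thm:main}, $H$ is a core and everyone else is attached to it. The final inclusion follows from Lemma~\ref{lem:sgs}.
\end{proof}

\subsection{A barrier}
The next reduction makes optimal solutions outnumber all others, a technique of Jerrum, Valiant and Vazirani \cite{jvv}.

\begin{theorem}\label{thm:hard}
Let $\C_1\subseteq\C\subseteq\C_\infty$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples from $\C(N)$ within total variation distance $1/2$ of uniform.
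\end{theorem}
\begin{proof}
We reduce from Vertex Cover. Given a graph with $g$ vertices and $f\ge1$ edges, put $\ell=g+3$ and $M=\ell(g+1)$. Create a set $X_v$ of $\ell$ individuals for each vertex, and a set $Y_e$ of $M$ individuals for each edge. Let $X$ and $Y$ be the two unions. The remaining individuals form a set $H$ of hubs.

Every list begins with $H$. For each $x\in X$, there is one hub whose list continues with $x$. For each $y\in Y_e$ and each endpoint $v$ of $e$, there is one hub whose list continues with $X_v$ and then $y$. Every list, including those of non-hubs, ends with the unlisted elements of $X$ followed by those of $Y$.

Call $A\subseteq X\cup Y$ \emph{feasible} if, whenever $A$ meets $Y_e$, it contains $X_v$ for an endpoint $v$ of $e$. For feasible $A$, every member of $H\cup A$ endorses all hubs, and every element of $A$ is endorsed by a hub. Hence $H\cup A\in\C_1(N)$.

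Conversely, every $S\in\C_\infty(N)$ is a union of prefixes, since each member is endorsed. Fix the same order on $H$ in all lists. Then every prefix is an initial segment of $H$, or is $H\cup A$ with $A$ feasible. Unions of feasible sets are feasible. So $\C(N)$ consists of all sets $H\cup A$ with $A$ feasible, together with fewer than $|H|$ others.

Put $\alpha=2^\ell-1$, so that $\alpha\ge2^{g+2}$ and $2^M\ge\alpha^{g+1}$. If a vertex set $W$ touches $e(W)$ edges, the number of feasible $A$ with $\{v:X_v\subseteq A\}=W$ is
\[
\alpha^{g-|W|}\,2^{Me(W)}.
\]
Let $\omega\ge2^{Mf}$ be this number for a minimum vertex cover. Every $W$ that is not a minimum cover contributes at most $\omega/\alpha$, so together these contribute at most $\omega/4$. Since $M\ge15$, we also have $|H|=g\ell+2Mf\le3Mf\le\omega/4$.

A uniform community therefore encodes a minimum cover with probability at least $2/3$. The supposed sampler does so with probability at least $1/6$, which puts Vertex Cover in RP.
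\end{proof}

\section{Stable communities}\label{sec:stable}
We now turn to the part of the question of Borgs et al.\ that was left aside in \cite{zeng}. We use the following form of their perturbation stability \cite[Section~6]{borgsfull}.

\begin{definition}
A profile $\Pi'$ is a \emph{$\delta$-perturbation} of $\Pi$ with respect to $S$ if, for each $v\in V$, at most $\delta|S|$ members $s$ have $\pi'_s(v)\ne\pi_s(v)$. It is \emph{membership-preserving} if $\pi'_s(S)=\pi_s(S)$ for all $s\in S$. A community $S$ of $\C$ is \emph{$\delta$-stable} if it remains a community under every membership-preserving $\delta$-perturbation with respect to $S$.
\end{definition}

Unrestricted perturbations can destroy even a clique, whereas membership-preserving ones cannot. A community that survives all $\delta$-perturbations is in particular $\delta$-stable, so our upper bounds cover that notion too.

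\begin{theorem}\label{thm:stable}
For every $\delta\in(0,1]$, a deterministic algorithm computes in time $n^{\poly(1/\delta)}$ a list that contains every $\delta$-stable community of every community function satisfying GS.
\end{theorem}

For a constructive function, we can delete the non-communities from the list. A uniform draw from what remains returns each $\delta$-stable community with probability at least $n^{-\poly(1/\delta)}$. The list may also contain communities that are not $\delta$-stable; see Remark~\ref{rem:exact} for a function where listing is exact.

The proof first finds a small set containing most of a community, and then determines the community exactly. This two-stage plan follows Balcan et al.\ \cite{balcan}. Their argument uses a gap between the votes received by members and by outsiders, which GS does not provide. We instead show that outsiders cannot closely imitate a subgroup of a stable community.

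\subsection{Imitating a subgroup}
For non-empty $A,B\subseteq V$, let
\[
\Delta_s(A,B)=\max_P\left|\frac{|P\cap A|}{|A|}-\frac{|P\cap B|}{|B|}\right|,
\]
where $P$ ranges over the prefixes of $\pi_s$. Using suffixes gives the same value. The distance $\Delta_s$ satisfies the triangle inequality, and
\begin{equation}\label{eq:tv}
\Delta_s(A,B)\le1-\frac{|A\cap B|}{\max(|A|,|B|)}.
\end{equation}
We need a standard sampling estimate.

\begin{lemma}\label{lem:sample}
If $X$ is a uniformly random $q$-subset of $A$, then $\mathbb E\,\Delta_s(X,A)\le3q^{-1/3}$.
\end{lemma}
\begin{proof}
Put $k=\lceil q^{1/3}\rceil$. For $1\le i\le k$, choose a prefix containing exactly $\lceil i|A|/k\rceil$ elements of $A$. On each of these prefixes, the sample proportion is unbiased and has variance at most $1/(4q)$. The expected largest deviation among them is thus at most $\sqrt{k/(4q)}\le q^{-1/3}$. By monotonicity, passing to all prefixes adds at most $1/k+1/|A|\le2q^{-1/3}$.
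\end{proof}

Until the end of the proof of Theorem~\ref{thm:stable}, $S$ denotes a $\delta$-stable community of a function satisfying GS, and $m=|S|$. Define
\[
d(S)=\min_P\,\bigl(|S-P|+|P-S|\bigr),
\]
where $P$ ranges over the prefixes of members' lists. The empty and full prefixes show that $d(S)\le\min(m,n-m)$.

For $A\subseteq S$ with $1\le|A|\le d(S)$, let $e_s(A)$ be the fraction of $A$ that precedes the $|A|$th outsider in $\pi_s$. Fix
\[
b=\lceil8/\delta\rceil,\qquad\theta=\frac1{8b^3},\qquad\varepsilon=\frac\theta{2b}.
\]

\begin{lemma}[Imitation Lemma]\label{lem:imitate}
There is $a_0=\poly(1/\delta)$ with the following property. If $A\subseteq S$, $B\subseteq V-S$ and $a_0\le|A|=|B|\le d(S)$, then
\[
\sum_{s\in S-A}\bigl(\Delta_s(A,B)+e_s(A)\bigr)>\varepsilon m.
\]
\end{lemma}
\begin{proof}
Put $a=|A|$, $z=\lfloor a/b\rfloor$ and $w=\lceil4b\theta a\rceil=\lceil a/(2b^2)\rceil$. Choose $a_0$ so that $a\ge a_0$ implies
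\[
3z^{-1/3}\le\varepsilon,\qquad bw\le z,\qquad(b-2)\theta a\ge1.
\]
In particular, $m\ge a\ge b$. Suppose that the sum is at most $\varepsilon m$. We construct a perturbation under which $S$ is not group-stable.

\textbf{Step 1: choosing the groups.}
By Lemma~\ref{lem:sample}, there is a $z$-subset $Z\subseteq A$ with $\sum_{s\in S-A}\Delta_s(Z,A)\le\varepsilon m$. Call $s\in S-A$ \emph{good} if
\[
\Delta_s(A,B)+e_s(A)+\Delta_s(Z,A)\le\theta.
\]
At most $2\varepsilon m/\theta=m/b$ members of $S-A$ are not good.

For good $s$, let $F_s$ be the prefix ending at her $a$th outsider, and let $B_s$ consist of her last $w$ elements of $B$. Both $|A\cap F_s|$ and $|B\cap F_s|$ are at most $\theta a$.

Call an individual \emph{heavy} if she lies in $(A\cap F_s)\cup B_s$ for more than $m/b$ good $s$. There are at most $b\theta a$ heavy elements in $A$, and at most $bw\le z$ in $B$. Obtain $T$ from $A$ by deleting $Z$ and all heavy elements. Then
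\[
z\le|A-T|\le z+b\theta a\le2a/b,
\]
so $T$ is a non-empty proper subset of $S$. Obtain $G$ from $B$ by deleting $|A-T|$ elements, including all heavy ones.

\textbf{Step 2: changing the good lists.}
For good $s$, divide $G-B_s$ into consecutive runs of $b$ elements, starting from the bottom of $\pi_s$ and ignoring a leftover shorter run. Let $M_s$ consist of $G\cap B_s$ and one chosen element from each run. Perform the following swaps in $\pi_s$, with distinct partners.
\begin{itemize}
\item Swap each element of $T\cap F_s$ with an element of $Z-F_s$. At most $\theta a$ partners are needed, and at least $z-\theta a\ge b\theta a$ are available.
\item Swap each element of $M_s$ with an outsider in $F_s-B$. At most $w+a/b\le2a/b$ partners are needed, and at least $a-\theta a\ge a/2$ are available.
\end{itemize}

We claim that $s$ now group-prefers $G$ to $T$. No element of $T$ remains in the first $|F_s|$ positions. Since $|G|=|T|$, it suffices to show that every suffix beyond these positions contains at least as many elements of $T$ as of $G$.

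Let $Q$ be the original content of such a suffix, and put $x=|Q\cap B|$. As $s$ is good, $|Q\cap A|\ge x-\theta a$ and $|Q\cap Z|\le|Q\cap A|/b+\theta a$. The swaps remove no element of $T$ from the suffix, so it contains at least
\begin{equation}\label{eq:suffix}
|Q\cap A|-|Q\cap Z|-b\theta a\ \ge\ (1-\tfrac1b)x-(b+2)\theta a
\end{equation}
elements of $T$.

If $x\le w$, no element of $G$ remains in the suffix. Otherwise, let $y=|Q\cap(G-B_s)|\le x-w$. The suffix originally contained $\lfloor y/b\rfloor$ full runs, so the number of remaining elements of $G$ is at most
\[
y-\lfloor y/b\rfloor\le(1-\tfrac1b)x-\tfrac w2+1.
\]
This is at most the right side of \eqref{eq:suffix}, because $w/2-1\ge2b\theta a-1\ge(b+2)\theta a$. The claim follows.

\textbf{Step 3: changing the other lists.}
At most $m/b+2a/b\le3m/b$ members of $S-T$ remain. In each of their lists, put $T$ in the last $|T|$ member positions and $G$ in the first $|T|$ outsider positions. Write $t=|T|$. A prefix $P$ of the new list contains $\max(0,t-|S-P|)$ elements of $T$ and $\min(t,|P-S|)$ elements of $G$. The member positions are unchanged, so $|S-P|+|P-S|\ge d(S)\ge t$. Hence these members also group-prefer $G$ to $T$.

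\textbf{Step 4: balancing the changes.}
Step 2 makes three kinds of free choice: representatives of runs, partners in $Z$, and outsider partners. Spread each choice fractionally and evenly over its candidates. For the three kinds respectively, a candidate receives weight at most $1/b$, $1/b$ and $4/b$ from any one list.

Each kind is a bipartite flow problem with integer demands and unit capacities between choices and candidates. By integrality of flows, the choices can be made so that no candidate is used more than $\lceil m/b\rceil$, $\lceil m/b\rceil$ and $\lceil4m/b\rceil$ times, respectively.

The forced moves, those of $T\cap F_s$ and $G\cap B_s$, affect each individual at most $m/b$ times, since $T\cup G$ has no heavy element. The sets $T$, $Z$, $G$ and $V-(S\cup B)$ are disjoint. So each individual moves in at most $4m/b+1\le5m/b$ good lists. Together with Step 3, she moves in at most $8m/b\le\delta m$ lists.

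We have built a membership-preserving $\delta$-perturbation in which everyone in $S-T$ group-prefers $G$ to $T$. This contradicts the stability of $S$.
\end{proof}

\subsection{Finding the stable communities}
Put $\eta=\varepsilon/7$, $k=\lceil\eta^{-2}\rceil$ and $c=2(k+1)$. Choose integers $q$, $a_1\ge a_0$ and $D\ge2a_1$ with
\begin{equation}\label{eq:constants}
3cq^{-1/3}\le\eta,\qquad c\bigl(6a_1^{-1/3}+2a_1/D\bigr)\le\eta.
\end{equation}
Let $d_0=\lceil\max(a_1/\eta,\,q/\eta^2)\rceil$. All these numbers can be taken to be $\poly(1/\delta)$.

\begin{lemma}\label{lem:locate}
Given $m$, one can list in time $n^{\poly(1/\delta)}$ a family of sets $L$ of size at most $cm$ with the following property. Every $S$ as above, of size $m$ and with $d(S)\ge d_0$, satisfies $|S-L|\le\eta m$ for some listed $L$.
\end{lemma}
\begin{proof}
Given a current set $L$, call two $q$-sets $X,X'$ \emph{similar} if
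\[
\sum_{s\in L}\max\bigl(0,\Delta_s(X,X')-\eta\bigr)\le2\eta m.
\]
We allow two moves that enlarge $L$.
\begin{enumerate}
\item Add a prefix, of length at most $2m$, of any list.
\item Choose a $q$-set $X$ and an integer $a\le m$. Greedily collect disjoint $q$-subsets of $V-L$ similar to $X$, until there are $\lfloor a/q\rfloor$ of them or no further one exists. Add their union $B'$.
\end{enumerate}
List all sets obtained from $\emptyset$ by at most $k+1$ moves. Exhaustive search meets the time bound, and each move adds at most $2m$ elements.

Fix $S$. As the first move, add a prefix attaining $d(S)$. Its length is at most $m+d(S)\le2m$. From then on, $R=S-L$ has size $a\le d(S)$. We claim that whenever $a>\eta m$, some move adds more than $\eta a>\eta^2m$ elements of $R$. The lemma follows, since this can happen at most $k$ times.

Suppose that $a>\eta m$ and no move does so. As $m\ge d_0$, we have $a\ge a_0$ and $q\le\eta a$. In every list, the prefix ending at the $a$th outsider has length at most $2m$. The failure of the first move thus gives $e_s(R)\le\eta$ for all $s$.

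By Lemma~\ref{lem:sample} and \eqref{eq:constants}, there is a $q$-set $X\subseteq R$ with $\sum_{s\in L}\Delta_s(X,R)\le\eta m$. Apply the second move to $X$ and $a$. By assumption, $|B'\cap S|=|B'\cap R|\le\eta a$. Hence $|R-B'|\ge q$, and $\Delta_s(R,R-B')\le\eta$ by \eqref{eq:tv}.

In the same way, $R-B'$ contains a $q$-set $X'$ with $\sum_{s\in L}\Delta_s(X',R-B')\le\eta m$. By the triangle inequality, $X'$ is similar to $X$. The greedy procedure therefore did not run out of sets, so $a-q<|B'|\le a$.

Every collected set $X''$ has $\sum_{s\in S\cap L}\Delta_s(X,X'')\le3\eta m$. The proportion of $B'$ in a prefix is the average of the proportions of the collected sets. Consequently,
\[
\sum_{s\in S\cap L}\Delta_s(R,B')\le4\eta m.
\]
Extend $B'-S$ to a set $B$ of $a$ outsiders, which is possible because $a\le d(S)\le n-m$. Then $|B\cap B'|\ge(1-2\eta)a$, so $\Delta_s(B,B')\le2\eta$. Since $S-R=S\cap L$, we obtain
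\[
\sum_{s\in S-R}\bigl(\Delta_s(R,B)+e_s(R)\bigr)\le7\eta m=\varepsilon m.
\]
This contradicts Lemma~\ref{lem:imitate}.
\end{proof}

Once $L$ is known, we will exclude one membership pattern on every set of $D$ individuals. This is enough for listing.

\begin{lemma}\label{lem:patterns}
Suppose that a subset $A_Y\subseteq Y$ is given for every $r$-set $Y\subseteq V$. The sets $X\subseteq V$ with $X\cap Y\ne A_Y$ for all $Y$ can be listed in time $n^{O(r)}$.
\end{lemma}
\begin{proof}
Identify $V$ with $\{1,\dots,n\}$. Let $\mathcal F_i$ consist of the subsets of $\{1,\dots,i\}$ that obey all constraints with $Y\subseteq\{1,\dots,i\}$. This family realizes all $2^r$ patterns on no $r$-set. The Sauer--Shelah lemma \cite{sauer,shelah} therefore gives $|\mathcal F_i|\le\sum_{j<r}\binom ij\le(n+1)^r$. Compute $\mathcal F_{i+1}$ by testing both extensions of each set in $\mathcal F_i$.
\end{proof}

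\begin{proof}[Proof of Theorem~\ref{thm:stable}]
First list all sets that differ from a prefix of some list in fewer than $d_0$ elements. This covers the case $d(S)<d_0$.

For the other case, try every $m$ and every $L$ from Lemma~\ref{lem:locate}. Consider a $D$-set $Y$. For non-empty $A\subseteq Y$, let $e^Y_s(A)$ be the fraction of $A$ lying among the first $2a_1$ elements of $Y$ in $\pi_s$.

For random disjoint $a_1$-subsets $A,B$ of $Y$, Lemma~\ref{lem:sample} gives $\mathbb E\,\Delta_s(A,B)\le6a_1^{-1/3}$. Also, $\mathbb E\,e^Y_s(A)=2a_1/D$. By \eqref{eq:constants}, exhaustive search finds disjoint $a_1$-subsets $A_Y,B_Y$ with
\[
\sum_{s\in L}\bigl(\Delta_s(A_Y,B_Y)+e^Y_s(A_Y)\bigr)\le\eta m.
\]
Add to the list all sets given by Lemma~\ref{lem:patterns} for these $A_Y$.

Now let $|S|=m$, $d(S)\ge d_0$ and $|S-L|\le\eta m$. Suppose that $S\cap Y=A_Y$ for some $Y$. Then $B_Y$ consists of outsiders. In every list, the first $2a_1$ elements of $Y$ include at least $a_1$ outsiders, so $e_s(A_Y)\le e_s^Y(A_Y)$. Each member outside $L$ contributes at most $2$ to the sum in Lemma~\ref{lem:imitate}. That sum is therefore at most $3\eta m<\varepsilon m$, a contradiction. Hence $S$ is listed.
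\end{proof}

\subsection{Dependence on $\delta$}
For $\C_\infty$, we can determine the exponent up to a logarithmic factor. The upper bound needs stability only against changes confined to $\delta|S|$ lists.

\begin{theorem}\label{thm:exponent}
In time $n^{O(\delta^{-1}\log(2/\delta))}$, one can compute a list containing every $S$ that stays in $\C_\infty$ under all membership-preserving changes to at most $\delta|S|$ lists. Conversely, let $r<1/(2\delta)$ be a positive integer and let $n$ be a multiple of $4r^2$. Then $\C_\infty$ has at least $(n/(4r^2))^r$ $\delta$-stable communities on some network of size $n$.
\end{theorem}
\begin{proof}
\textbf{Upper bound.} List all prefixes. Let $S$ be any other set with the stated property, and put $m=|S|$. Then $m\ge2$, and in every list the last member follows an outsider. If some $u\in S$ had at most $\delta m$ endorsers, we could swap $u$ with the last member in their lists and make $\{u\}$ a cut. So every member has more than $\delta m$ endorsers.

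By averaging, every subset of $S$ has a $\delta$-fraction endorsed by a single member. Greedy covering gives a union $K\subseteq S$ of $\lceil\delta^{-1}\ln(2/\delta)\rceil$ prefixes with $|S-K|\le\delta m/2$. Every member of $S$ then has more than $\delta|K|/2$ endorsers in $K$.

Try all unions $K$ of this many prefixes. Every set $Y$ of size $\lceil2/\delta\rceil$ has an element $y$ that is first among $Y$ in at most $\delta|K|/2$ lists of $K$. For the correct $K$, this forces $S\cap Y\ne\{y\}$. Now apply Lemma~\ref{lem:patterns}.

\textbf{Lower bound.} Write $n=4r^2\ell$, and divide $V$ into $r$ blocks of size $\beta=4r\ell$. The individuals of each block rank that block first, in a common order. Form $S$ by deleting from each block a final segment of any length from $0$ to $\ell$. There are $(\ell+1)^r$ choices, and each has at most $\beta/4$ outsiders.

Every member has at least $3\beta/4$ endorsers. A membership-preserving $\delta$-perturbation removes at most $\delta n<\beta/2$ of them. Thus every non-empty $T\subsetneq S$ with $|T|\le\beta/4$ keeps a defender outside $T$. Every larger $T$ is defended through the prefix $V$.
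\end{proof}

\begin{remark}\label{rem:exact}
There is also a function whose stable communities can be listed exactly and sampled uniformly. Accept a set $S$ of size $m$ if its members can be ordered $s_1,\dots,s_m$ so that the first $\min(i+1,m)$ entries of $\pi_{s_i}$ lie in $S$. This rule satisfies A, Emb and WC directly. It satisfies Mon because a prefix contained in $S$ remains a prefix under the changes allowed by Mon.

If $|S-T|=j$ with $0<j<m$, then some $s_i\in S-T$ has $i\ge j$. She endorses at least $j+1$ members, and hence an element of $T$. So the rule is contained in $\C_1$ and is $\mathcal{SA}$-consistent. Acceptance depends only on the sets $\pi_s(S)$, so every community is $\delta$-stable for every $\delta$.

Each community is one of at most $n^2$ prefixes, and each prefix can be tested by sorting its members by how many members they endorse. Overlaps occur: if $\pi_1=\pi_3=[1234]$ and $\pi_2=\pi_4=[1243]$, both $\{1,2,3\}$ and $\{1,2,4\}$ are accepted.
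\end{remark}

\section{Conclusion}\label{sec:con}
Efficient enumeration does not require a small selection of strongly group-stable communities. The smallest consistent function containing all of them can be enumerated with polynomial delay. Uniform sampling does force a restriction, but it is compatible with exponentially many communities. Under perturbation stability, axiom GS alone leaves only polynomially many.

Two questions remain. For general consistent functions, the exponent in Theorem~\ref{thm:stable} lies between $\Omega(1/\delta)$ and $\poly(1/\delta)$, and its true order is open. We also do not know whether $\delta$-stability of a given community of $\C_\infty$ can be decided in polynomial time. Such a test would remove the unstable communities from our lists.

\end{document}
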